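# A Short Analysis of the Preconditioned ADMM by Completing a Square

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of the convergence theorems of Liang and Bai for their preconditioned alternating direction method. The problem is convex, the penalty parameter and the positive-definite preconditioners are fixed, and the positive proximal parameters satisfy $\sigma_1\sigma_2>1$. The method then has an ergodic $\mathcal O(1/t)$ rate, and its iterates converge whenever the Lagrangian has a saddle point. Both facts follow from one inequality, which we obtain from function values alone by completing a square. Two examples show that the saddle point is needed and identify the best constant in the rate.

## 1. Introduction

For a symmetric positive-definite (SPD) matrix $H$, write $\|v\|_H^2=\langle v,Hv\rangle$, where $\langle\cdot,\cdot\rangle$ is the Euclidean inner product. Liang and Bai [1] studied, under the name of generalized bilinear programming, the problem

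$$\min\{f(x)\mid A_1x=b_1,\ A_2x=b_2,\ x\in\mathcal X\cap\mathcal Y\}.\tag{1}$$

Here $f:\mathbb R^n\to\mathbb R$ is convex and possibly nonsmooth, $A_i\in\mathbb R^{m_i\times n}$, $b_i\in\mathbb R^{m_i}$, and $\mathcal X,\mathcal Y\subseteq\mathbb R^n$ are nonempty closed convex sets. To separate the two sets, they duplicate the variable. With $u=(x_1,x_2)$ and $\mathcal U=\mathcal X\times\mathcal Y$, the problem becomes $\min\{\theta(u)\mid r(u)=0,\ u\in\mathcal U\}$, where

$$\theta(u)=f(x_1)+f(x_2),\qquad r(u)=(A_1x_1-b_1,\ A_2x_2-b_2,\ x_1-x_2).\tag{2}$$

Fix $\beta>0$ and SPD matrices $P_i\in\mathbb R^{m_i\times m_i}$, and put $R=\beta\,\mathrm{diag}(P_1,P_2,I)$. For a multiplier $\lambda=(\lambda_1,\lambda_2,\lambda_3)$, the Lagrangian and the augmented Lagrangian are

$$L(u,\lambda)=\theta(u)-\langle\lambda,r(u)\rangle,\qquad \mathcal L_\beta(u,\lambda)=L(u,\lambda)+\tfrac12\|r(u)\|_R^2.\tag{3}$$

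From an arbitrary starting point, the preconditioned alternating direction method of multipliers (P-ADMM) computes

$$\begin{aligned}
x_1^{k+1}&=\arg\min_{x_1\in\mathcal X}\ \mathcal L_\beta(x_1,x_2^k,\lambda^k)+\tfrac{\sigma_1\beta}{2}\|x_1-x_1^k\|^2,\\
x_2^{k+1}&=\arg\min_{x_2\in\mathcal Y}\ \mathcal L_\beta(x_1^k,x_2,\lambda^k)+\tfrac{\sigma_2\beta}{2}\|x_2-x_2^k\|^2,\\
\lambda^{k+1}&=\lambda^k-R\,r(u^{k+1}).
\end{aligned}\tag{4}$$

We assume throughout that $\sigma_1,\sigma_2>0$ and $\sigma_1\sigma_2>1$, which includes the range $\sigma_1,\sigma_2>1$ of [1]. Both objectives in (4) are continuous and strongly convex, so the iterates are well defined.

The main results of [1] are global convergence (Theorem 5 there) and an ergodic rate (Theorem 6). Their proofs use the variational inequality technique of He and Yuan [2]: five optimality conditions are derived, assembled, and combined with skew-symmetry and norm identities.

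The shortest earlier route known to us treats such a scheme as a proximal point algorithm in a weighted norm, as in He, Xu, and Yuan [3] and Börgens and Kanzow [4]. Convergence is then inherited from Rockafellar's theorem [5], and the rate follows from the four-line argument of Lu and Yang [6]. Those four lines start from a subdifferential inclusion, which must first be verified for the scheme. A complete proof along this route therefore passes from the subproblems to subgradients, then to an operator inclusion, back to function values, and finally through the cosine identity.

This paper makes two contributions. The first is a proof without that round trip: we compare two values of the function minimized in (4), and the required inequality appears in its final form. The proof forms no optimality condition, subgradient, or monotone operator, and it invokes no external convergence theorem. The second is a correction of the hypothesis. The analysis in [1] uses a saddle point of $L$ and infers its existence from the solvability of (1). That inference fails, and so can the convergence theorem, so we assume the saddle point explicitly. The rate needs no such assumption.

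The ingredients are classical. The square we complete underlies Rockafellar's proximal method of multipliers [7], whose connection with splitting schemes is developed in [8, 9]. The growth estimate at a minimizer is the three-point property of Chen and Teboulle [10], which Chambolle and Pock [11] also use for primal-dual methods. The inequality of Lemma 1 is itself known; see [6, (9)] and [1, (36)–(38)]. Our simplification lies in its derivation, and the deductions from it are the usual Fejér and telescoping arguments.

Section 2 contains the whole proof, Section 3 gives the two examples, and Section 4 concludes.

## 2. Convergence Analysis

Let $w=(u,\lambda)$ and $\mathcal M=\mathcal U\times\mathbb R^{m_1+m_2+n}$, and define

$$Q=\beta\begin{bmatrix}\sigma_1I&I\\ I&\sigma_2I\end{bmatrix},\qquad S=R^{-1},\qquad G=\mathrm{diag}(Q,S).\tag{5}$$

These matrices are SPD, and $G$ is the matrix in [1, (20)]. We measure progress by the gap

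$$\Gamma(w',w)=L(u',\lambda)-L(u,\lambda').\tag{6}$$

It is continuous, convex in $w'$, and antisymmetric: $\Gamma(w',w)=-\Gamma(w,w')$. The set of saddle points of $L$ is

$$\mathcal M^*=\{w^*\in\mathcal M\mid \Gamma(w,w^*)\ge0\ \text{ for all }w\in\mathcal M\}.\tag{7}$$

To match the notation of [1], write $r(u)=Bu-b$ and $F(w)=(-B^T\lambda,\ r(u))$. Then (6) reads

$$\Gamma(w',w)=\theta(u')-\theta(u)+\langle w'-w,F(w)\rangle.\tag{8}$$

Thus $\mathcal M^*$ is the solution set of the variational inequality [1, (14)], and $\Gamma$ is the quantity bounded in [1, Theorem 6].

**Lemma 1.** *For every $k\ge0$ and $w\in\mathcal M$, the iterates of (4) satisfy*

$$2\Gamma(w^{k+1},w)+\|w^{k+1}-w\|_G^2+\|w^{k+1}-w^k\|_G^2\le\|w^k-w\|_G^2.\tag{9}$$

*Proof.* Write $(u^+,\lambda^+)=w^{k+1}$, and set

$$J(u)=\mathcal L_\beta(u,\lambda^k)+\tfrac12\|u-u^k\|_Q^2,\qquad \Lambda(u)=\lambda^k-R\,r(u),$$

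so that $\lambda^+=\Lambda(u^+)$. The cross terms $\mp\beta\langle x_1,x_2\rangle$ in the two summands of $J$ cancel. Hence $J$ is a function of $x_1$ plus a function of $x_2$. Since (4) minimizes $J(\cdot,x_2^k)$ and $J(x_1^k,\cdot)$, the point $u^+$ minimizes $J$ on $\mathcal U$.

The function $J$ is the convex function $L(\cdot,\lambda^k)$ plus the quadratic $\frac12\|u-u^k\|_Q^2+\frac12\|r(u)\|_R^2$. Therefore, for $u\in\mathcal U$ and $0<s<1$,

$$J(u^+)\le J\big((1-s)u^++su\big)\le(1-s)J(u^+)+sJ(u)-\tfrac{s(1-s)}2\Big(\|u-u^+\|_Q^2+\|r(u)-r(u^+)\|_R^2\Big).$$

Subtract $J(u^+)$, divide by $s$, and let $s\downarrow0$. As $R(r(u)-r(u^+))=\lambda^+-\Lambda(u)$, this gives

$$J(u^+)\le J(u)-\tfrac12\|u-u^+\|_Q^2-\tfrac12\|\lambda^+-\Lambda(u)\|_S^2.\tag{10}$$

Now complete the square. Expanding $\|(\mu-\lambda^k)+R\,r(u)\|_S^2$ shows that, for every $u$ and every multiplier $\mu$,

$$J(u)=L(u,\mu)+\tfrac12\|u-u^k\|_Q^2+\tfrac12\|\mu-\Lambda(u)\|_S^2-\tfrac12\|\mu-\lambda^k\|_S^2.\tag{11}$$

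Use (11) with $\mu=\lambda$ on the left of (10) and with $\mu=\lambda^+$ on the right. The terms containing $\Lambda(u)$ cancel, leaving

$$\begin{aligned}
&L(u^+,\lambda)+\tfrac12\|u^+-u^k\|_Q^2+\tfrac12\|\lambda-\lambda^+\|_S^2-\tfrac12\|\lambda-\lambda^k\|_S^2\\
&\qquad\le L(u,\lambda^+)+\tfrac12\|u-u^k\|_Q^2-\tfrac12\|\lambda^+-\lambda^k\|_S^2-\tfrac12\|u-u^+\|_Q^2.
\end{aligned}$$

This is (9). $\square$

**Theorem 2** ([1, Theorem 5]). *Suppose that $\mathcal M^*\neq\emptyset$. Then the iterates of (4) have the following properties.*

*(a) $w^k-w^{k+1}\to0$.*

*(b) The sequence $\{w^k\}$ is bounded.*

*(c) Each of its accumulation points lies in $\mathcal M^*$.*

*(d) It converges to a point of $\mathcal M^*$.*

*Proof.* For any $w^*\in\mathcal M^*$, (7) and (9) give

$$\|w^{k+1}-w^k\|_G^2\le\|w^k-w^*\|_G^2-\|w^{k+1}-w^*\|_G^2.$$

So $\|w^k-w^*\|_G$ is nonincreasing, which proves (b). It also converges, so the right side tends to zero, which proves (a).

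If $w^{k_j}\to w^\infty$, then $w^\infty\in\mathcal M$, and $w^{k_j+1}\to w^\infty$ by (a). Along this subsequence, (9) becomes $\Gamma(w^\infty,w)\le0$ for all $w\in\mathcal M$. By antisymmetry, this is (c).

By (b), such a point $w^\infty$ exists. Taking $w^*=w^\infty$, the nonincreasing sequence $\|w^k-w^\infty\|_G$ has a subsequence tending to zero, which proves (d). $\square$

**Theorem 3** ([1, Theorem 6]). *For an integer $t\ge0$, let $\widehat w_t=(\widehat u_t,\widehat\lambda_t)=\frac1{t+1}\sum_{k=0}^tw^{k+1}$ be the average of the iterates of (4). Whether or not $\mathcal M^*$ is empty, $\widehat w_t\in\mathcal M$ and*

$$\theta(\widehat u_t)-\theta(u)+\langle\widehat w_t-w,F(w)\rangle\le\frac{\|w^0-w\|_G^2}{2(t+1)}\qquad\text{for all }w\in\mathcal M.\tag{12}$$

*Proof.* The set $\mathcal M$ and the function $\Gamma(\cdot,w)$ are convex. Hence $\widehat w_t\in\mathcal M$, and summing (9) over $k=0,\dots,t$ gives

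$$2(t+1)\,\Gamma(\widehat w_t,w)+\Big[\|w^{t+1}-w\|_G^2+\sum_{k=0}^t\|w^{k+1}-w^k\|_G^2\Big]\le\|w^0-w\|_G^2.\tag{13}$$

Drop the bracket and use (8). $\square$

**Remark 4.** The bracket in (13) is the sum of the squared lengths of $t+2$ segments forming a path from $w^0$ to $w$. By the triangle and Cauchy–Schwarz inequalities, it is at least $\|w^0-w\|_G^2/(t+2)$. Thus (12) improves to

$$\Gamma(\widehat w_t,w)\le\frac{\|w^0-w\|_G^2}{2(t+2)}.\tag{14}$$

This constant, and the use of Cauchy–Schwarz to obtain it, are due to Gu and Yang [12] for the proximal point algorithm.

**Remark 5.** The proofs also cover a closed convex $f$ that takes the value $+\infty$, provided its domain meets both $\mathcal X$ and $\mathcal Y$. Omit the constant terms from the subproblems and replace $\mathcal U$ by $\mathcal U\cap\operatorname{dom}\theta$. Only the limit in (c) changes. There, lower semicontinuity of $\Gamma(\cdot,w)$ gives both $\Gamma(w^\infty,w)\le0$ and $\theta(u^\infty)<\infty$.

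## 3. Examples

The first example shows that the hypothesis of Theorem 2 cannot be weakened to the solvability of (1).

**Example 6.** Let $n=2$, write $x=(\xi,\eta)$, and take

$$f(x)=\xi,\qquad \mathcal X=\mathcal Y=\{x\mid\eta\ge\xi^2\},\qquad A_1=A_2=(0\ \ 1),\qquad b_1=b_2=0.$$

The origin is the only feasible point of (1), so it is the solution. Suppose that $w^*\in\mathcal M^*$. By (7), $L(u^*,\cdot)$ is bounded above, so $r(u^*)=0$ and $u^*=0$. Then (7) says that $L(\cdot,\lambda^*)\ge0$ on $\mathcal U$. But at $x_1=x_2=(-s,s^2)$,

$$L(u,\lambda^*)=-2s-(\lambda_1^*+\lambda_2^*)s^2<0$$

for small $s>0$. Hence $\mathcal M^*=\emptyset$, and (d) fails.

Assertion (b) fails as well. If the iterates were bounded, their averages would have an accumulation point $\bar w\in\mathcal M$. Theorem 3 would give $\Gamma(\bar w,w)\le0$ for all $w\in\mathcal M$, that is, $\bar w\in\mathcal M^*$.

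The second example adapts the construction in [12] to show that the constant in (14) is the best possible for P-ADMM.

**Example 7.** Let $n=1$, $f(x)=x$, $\mathcal X=\mathcal Y=[0,\infty)$, $A_i=0$, $b_i=0$, and $\sigma_1=\sigma_2=\sigma>1$. Put $h=1/(\beta(1+\sigma))$. Given $t$, start from $x_1^0=x_2^0=(t+2)h$ and $\lambda^0=0$.

If $x_1^k=x_2^k=a\ge h$ and $\lambda^k=0$, both subproblems minimize $x+(x-a)^2/(2h)$ and return $a-h$, and the multiplier remains zero. Thus $x_1^k=x_2^k=(t+2-k)h$ for $0\le k\le t+1$. At the saddle point $w=0$,

$$\Gamma(\widehat w_t,0)=(t+2)h,\qquad \|w^0\|_G^2=2(t+2)^2h,$$

so (14) holds with equality.

## 4. Conclusion

The two primal steps of P-ADMM minimize a single function. Comparing its value at the new iterate with its value at any other point of $\mathcal U$, and completing a square, gives inequality (9). For convex data and fixed positive parameters with $\sigma_1\sigma_2>1$, this inequality yields the ergodic rate with its optimal constant. When a saddle point exists, it also yields all four convergence assertions of Liang and Bai.
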